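# On the oracle complexity of finite-difference cubic regularization: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint (2010) showed that their derivative-free cubic regularization method ARC-DFO finds an $\epsilon$-approximate critical point of a smooth nonconvex function in $O(n^2\epsilon^{-3/2})$ function evaluations. Their theorem, with its explicit iteration and evaluation counts, is derived here from two short lemmas. A single inequality controls both the length of the steps and the size of the differencing interval. Neither bounded gradients nor the Cauchy condition is needed, and the coefficient of $|\log\epsilon|$ in the number of interval reductions is divided by three. The same lemmas cover the first-order variant.

**Keywords:** oracle complexity, cubic regularization, finite differences, derivative-free optimization, nonconvex optimization.

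## 1 Introduction

We are interested in the cost of solving
$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$
for a smooth, possibly nonconvex $f$ whose derivatives are partly or wholly unavailable. Cost is measured by the number of oracle calls made before a point with $\|\nabla f(x)\|\le\epsilon$ is returned.

Cubic regularization goes back to Griewank (1981). Its $O(\epsilon^{-3/2})$ iteration bound is due to Nesterov and Polyak (2006), and was extended to the adaptive and inexact ARC method by Cartis, Gould and Toint (2011*a*, 2011*b*). In a report which we call CGT, Cartis, Gould and Toint (2010) carried this bound over to two finite-difference methods: ARC-FDH, which uses gradients, and ARC-DFO, which uses function values only. Their main result, Theorem 4.7, concerns the latter.

Shorter analyses have since been given for related methods, notably by Birgin et al. (2017) with exact derivatives and by Bellavia, Gurioli and Morini (2021) with inexact Hessians. Other finite-difference methods were proposed by Grapiglia, Gonçalves and Silva (2022) and by Doikov and Grapiglia (2025), the latter with a better dependence on $n$. These works change the algorithm, and in particular avoid the inner loop in which ARC-DFO adjusts its differencing interval to the step. We know of no proof of Theorem 4.7 other than the original.

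That proof uses six lemmas specific to ARC-DFO, together with several results from earlier papers. To control the inner loop, it passes through the Cauchy decrease, an upper bound on the step, a bound on the gradients and a provisional $O(1/\epsilon)$ bound on the regularization weight. It then bounds the weight a second time, and obtains a lower bound on the step by a separate argument.

Our purpose is to show that most of this can be omitted. The weight changes only after the inner loop has been left, when the model is known to be accurate. It can therefore be bounded by a constant before anything is known about that loop. One inequality, (3.7) below, then gives the lower bounds on both the step and the differencing interval.

Section 2 describes the algorithm and assumptions. Section 3 contains the entire proof, and Section 4 applies it to ARC-FDH. The argument is compared with earlier ones in Section 5.

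## 2 The ARC-DFO algorithm

Norms are Euclidean and $e_i$ is the $i$-th coordinate vector. For an interval $t>0$, the gradient and Hessian at $x$ are estimated by
$$g(x,t)_i=\frac{f(x+te_i)-f(x-te_i)}{2t},\qquad
B(x,t)_{ij}=\frac{f(x+te_i+te_j)-f(x+te_i)-f(x+te_j)+f(x)}{t^2}.$$
As in (4.2) and (4.4) of CGT, the standard error bounds
$$\|g(x,t)-\nabla f(x)\|\le\kappa_{\rm egt}t^2,\qquad \|B(x,t)-\nabla^2f(x)\|\le\kappa_{\rm eHt}t \tag{2.1}$$
are taken to hold wherever these estimates are computed.$^{(1)}$

Given estimates $g$ and $B$ and a weight $\sigma>0$, the change in $f$ is modelled by
$$m(s)=\langle g,s\rangle+\tfrac12\langle s,Bs\rangle+\tfrac13\sigma\|s\|^3 .$$
A step $s$ is required to satisfy
$$\langle g,s\rangle+\langle s,Bs\rangle+\sigma\|s\|^3\le0,\qquad \langle s,Bs\rangle+\sigma\|s\|^3\ge0 \tag{2.2}$$
and
$$\big\|\,g+Bs+\sigma\|s\|s\,\big\|\le\kappa_\theta\min[1,\|s\|]\,\|g\|. \tag{2.3}$$
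A global minimizer of $m$ is one such step. CGT also impose the Cauchy condition, which we allow but do not use. The parameters satisfy $\kappa_\theta,\gamma_3\in(0,1)$, $\kappa_{\rm ts}>0$, $1<\gamma_1\le\gamma_2$ and $0<\eta_1\le\eta_2<1$.

> **Algorithm 2.1: ARC-DFO**
>
> **Step 0:** Given $x_0$, $\sigma_0>0$ and $\epsilon\in(0,1)$, choose $0<t_0\le\sqrt{\epsilon/(2\kappa_{\rm egt})}$. Evaluate $f(x_0)$, and set $t=t_0$ and $k=0$.
>
> **Step 1:** Compute $g=g(x_k,t)$. If $\|g\|\le\frac12\epsilon$, stop and return $x_k$.
>
> **Step 2:** Compute $B=B(x_k,t)$.
>
> **Step 3:** Find $s$ satisfying (2.2)–(2.3) with $\sigma=\sigma_k$, and compute $g^+=g(x_k+s,t)$. If $\|g^+\|\le\frac12\epsilon$, stop and return $x_k+s$.
>
> **Step 4:** If
> $$t>\kappa_{\rm ts}\min[\|s\|,\|g\|], \tag{2.4}$$
> replace $t$ by $\gamma_3t$ and go to Step 1.
>
> **Step 5:** Set $s_k=s$, evaluate $\rho_k=[f(x_k)-f(x_k+s_k)]/[-m(s_k)]$ and choose
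> $$\sigma_{k+1}\in\begin{cases}(0,\sigma_k]&\text{if }\rho_k>\eta_2,\\ [\sigma_k,\gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k\le\eta_2,\\ [\gamma_1\sigma_k,\gamma_2\sigma_k]&\text{if }\rho_k<\eta_1.\end{cases}$$
>
> **Step 6:** If $\rho_k\ge\eta_1$ (a *successful* iteration), set $x_{k+1}=x_k+s_k$ and $g=g^+$, increase $k$ by one and go to Step 2. Otherwise (an *unsuccessful* iteration), set $x_{k+1}=x_k$, increase $k$ by one and go to Step 3.

This is Algorithm 4.1 of CGT with the steps regrouped and one point made explicit: when $t$ is reduced, $g$ is recomputed and tested again. Their listing leaves the new $g$ undefined, but their proof relies on this reading (see their (4.13) and the proof of their Lemma 4.4). Section 5 shows that the theorem would be false if the old $g$ were kept. By (2.1) and the choice of $t_0$, any point returned satisfies $\|\nabla f\|\le\epsilon$.

Our assumptions are the following.

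**A.1:** The function $f$ is twice continuously differentiable, and there are constants $L_g,L_H\ge0$ such that
$$\|\nabla^2f(x_k)s\|\le L_g\|s\| \tag{2.5}$$
for every step $s$ computed at $x_k$, and
$$\|\nabla^2f(x_k+\alpha s_k)-\nabla^2f(x_k)\|\le L_H\alpha\|s_k\| \tag{2.6}$$
for every $s_k$ and all $\alpha\in[0,1]$.

**A.2:** There is a constant $f_{\rm low}$ such that $f(x)\ge f_{\rm low}$ for all $x$.

Like CGT, we also require that
$$\sigma_k\ge\sigma_{\min}>0\quad\text{for all }k. \tag{2.7}$$
Condition (2.5) follows from Lipschitz continuity of the gradient along the step. CGT use their Lipschitz assumption in the stronger form $\|\nabla^2f(x_k)\|\le L_g$ (see the proofs of their Lemmas 3.1 and 4.1). We do not need their assumption A.4, that the gradients $\nabla f(x_k)$ are bounded.

---

$^{(1)}$ If the Hessian is $L$-Lipschitz on the convex hull of the sample points, one may take $\kappa_{\rm egt}=\sqrt n\,L/6$ and $\kappa_{\rm eHt}=nL$. Indeed, $g(x,t)_i-\partial_if(x)=\frac t2\int_0^1(1-u)[\partial_{ii}f(x+ute_i)-\partial_{ii}f(x-ute_i)]\,du$ and $B(x,t)_{ij}=\int_0^1\!\int_0^1\partial_{ij}f(x+ute_i+vte_j)\,du\,dv$, so the entrywise errors are at most $Lt^2/6$ and $Lt$.

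## 3 The oracle complexity of the derivative-free variant

We call each execution of Step 4 a *trial*. A trial is *discarded* if (2.4) holds and *retained* otherwise. When considering one trial, we write $x=x_k$, $\sigma=\sigma_k$, $H=\nabla^2f(x)$ and $r=\|s\|$. The stopping tests ensure that, at every trial,
$$\|g\|>\tfrac12\epsilon\quad\text{and}\quad\|g^+\|>\tfrac12\epsilon, \tag{3.1}$$
while (2.2) gives
$$m(s)=\big[\langle g,s\rangle+\langle s,Bs\rangle+\sigma r^3\big]-\tfrac12\big[\langle s,Bs\rangle+\sigma r^3\big]-\tfrac16\sigma r^3\le-\tfrac16\sigma r^3. \tag{3.2}$$
We use the following constants, none of which involves $\epsilon$:
$$M=2\kappa_{\rm egt}\kappa_{\rm ts}^2+\kappa_{\rm eHt}\kappa_{\rm ts}+\tfrac12L_H,\qquad \sigma_{\max}=\max\big[\sigma_0,\tfrac32\gamma_2M\big],$$
$$K=\max\Big[1,\frac{L_g+M+\sigma_{\max}}{1-\kappa_\theta}\Big],\qquad \kappa_g=\frac1{\sqrt{2K}}.$$

We first bound the weight, for which only retained trials matter.

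**Lemma 3.1** *Under **A.1**, every retained trial satisfies*
$$\|g^+-g-Bs\|\le Mr^2, \tag{3.3}$$
*and every weight generated by the algorithm satisfies $\sigma_k\le\sigma_{\max}$.*

**Proof.** At a retained trial, $0<t\le\kappa_{\rm ts}r$. For $\alpha\in[0,1]$,
$$\nabla f(x+\alpha s)-g-\alpha Bs=[\nabla f(x)-g]+\alpha(H-B)s+\int_0^\alpha[\nabla^2f(x+\beta s)-H]s\,d\beta,$$
so (2.1) and (2.6) yield
$$\|\nabla f(x+\alpha s)-g-\alpha Bs\|\le\big(\kappa_{\rm egt}\kappa_{\rm ts}^2+\alpha\kappa_{\rm eHt}\kappa_{\rm ts}+\tfrac12\alpha^2L_H\big)r^2. \tag{3.4}$$
Setting $\alpha=1$ and adding $\|g^+-\nabla f(x+s)\|\le\kappa_{\rm egt}\kappa_{\rm ts}^2r^2$ proves (3.3). Taking the inner product of the vector in (3.4) with $s$ and integrating over $\alpha\in[0,1]$ gives
$$f(x+s)-f(x)\le\langle g,s\rangle+\tfrac12\langle s,Bs\rangle+\tfrac12Mr^3=m(s)+\big(\tfrac12M-\tfrac13\sigma\big)r^3. \tag{3.5}$$
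If $\sigma_k\ge\frac32M$, then (3.5) and $m(s)<0$ imply $\rho_k\ge1$, and hence $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le\gamma_2\sigma_k\le\frac32\gamma_2M$. Discarded trials leave the weight unchanged, so the bound follows by induction. □

The next lemma treats both outcomes of Step 4 together, by working with the larger of $r$ and $t/\kappa_{\rm ts}$.

**Lemma 3.2** *Under **A.1**,*
$$r>\kappa_g\sqrt\epsilon\ \text{ at every retained trial},\qquad t>\kappa_{\rm ts}\kappa_g^2\,\epsilon\ \text{ at every discarded trial}. \tag{3.6}$$

**Proof.** Consider any trial and let $\delta=\max[r,t/\kappa_{\rm ts}]>0$. By (2.3), (2.1), (2.5) and Lemma 3.1,
$$(1-\kappa_\theta)\|g\|\le\|Hs\|+\|(B-H)s\|+\sigma r^2\le L_g\delta+(M+\sigma_{\max})\delta^2 .$$
Multiply by $\min[1,\delta]$, and bound this factor by $\delta$ in the first term on the right and by $1$ in the second. This gives
$$\min[1,\delta]\,\|g\|\le K\delta^2. \tag{3.7}$$

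If the trial is retained, then $\delta=r$, and (3.7) bounds the right-hand side of (2.3) by $\kappa_\theta Kr^2$. With (3.1) and (3.3), we obtain
$$\tfrac12\epsilon<\|g^+\|\le\|g^+-g-Bs\|+\sigma r^2+\|g+Bs+\sigma rs\|\le(M+\sigma_{\max}+\kappa_\theta K)r^2\le Kr^2,$$
which is the first claim.

If the trial is discarded, then either $t/\kappa_{\rm ts}>\|g\|$ or $t/\kappa_{\rm ts}=\delta$. Since (3.7) implies $\delta\ge\min[1,\|g\|/K]$ and since $K\ge1$, both cases give
$$t/\kappa_{\rm ts}\ge\min[1,\|g\|/K]>\epsilon/(2K)=\kappa_g^2\epsilon. \qquad\square$$

It remains to count. Following (2.25)–(2.26) of CGT, let
$$\kappa_{\rm S}^s=\frac{6\,(f(x_0)-f_{\rm low})}{\eta_1\sigma_{\min}\kappa_g^3},\qquad
\kappa_{\rm S}^u=\frac{\log(\sigma_{\max}/\sigma_{\min})}{\log\gamma_1},\qquad
\kappa_{\rm S}=(1+\kappa_{\rm S}^u)(2+\kappa_{\rm S}^s).$$
We also set $\kappa_t=\big(\gamma_3\kappa_{\rm ts}\kappa_g^2\sqrt{2\kappa_{\rm egt}}\big)^3$ and write $\lceil a\rceil_+=\max[0,\lceil a\rceil]$.

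**Theorem 3.3** (CGT, Theorem 4.7) *Let **A.1**, **A.2** and (2.7) hold, and let $\epsilon\in(0,1)$. Define*
$$N_1^s=1+\big\lceil\kappa_{\rm S}^s\epsilon^{-3/2}\big\rceil,\qquad N_1=\big\lceil\kappa_{\rm S}\epsilon^{-3/2}\big\rceil,\qquad
J=\left\lceil\frac{\log\kappa_t+\frac32\log\epsilon}{\log\gamma_3}\right\rceil_+ .$$
*Then ARC-DFO stops within $N_1$ iterations, at most $N_1^s$ of which are successful, and evaluates $f$ at most*
$$(N_1-N_1^s)(1+2n)+N_1^s\,\frac{n^2+5n+2}{2}+\frac{n^2+3n}{2}\,J \tag{3.8}$$
*times. Moreover, the interval $t$ is reduced at most $J/3$ times.*

**Proof.** At any moment of the run, let $S$ and $U$ be the numbers of completed successful and unsuccessful iterations, and let $R$ be the number of discarded trials.

By (3.2) and (3.6), each successful iteration lowers $f$ by at least $\frac16\eta_1\sigma_{\min}\kappa_g^3\epsilon^{3/2}$. Hence $S\le\kappa_{\rm S}^s\epsilon^{-3/2}$, and $S+1\le N_1^s$.

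Each unsuccessful iteration multiplies the weight by at least $\gamma_1$, and the weight stays in $[\sigma_{\min},\sigma_{\max}]$. At most $\kappa_{\rm S}^u$ such iterations can therefore be consecutive. Thus $U\le\kappa_{\rm S}^u(S+1)$, and $S+U+2\le(1+\kappa_{\rm S}^u)(S+2)\le N_1$.

If $R\ge1$, applying (3.6) to the last discarded trial gives
$$\kappa_{\rm ts}\kappa_g^2\epsilon<\gamma_3^{R-1}t_0\le\gamma_3^{R-1}\sqrt{\epsilon/(2\kappa_{\rm egt})}.$$
Cubing shows that $\gamma_3^{3R}>\kappa_t\epsilon^{3/2}$, so $3R\le J$. This also holds if $R=0$. Every return to an earlier step increases one of $S$, $U$ and $R$, so the algorithm stops.

Finally, let $q=\frac12n(n+1)$. Step 2 needs only $q$ new values, because $f(x_k)$ and the values $f(x_k+te_i)$ are already known. The costs are therefore as follows.

| Step | Executions (at most) | Evaluations each |
|---|---|---|
| 0 and 5 | $S+U+1$ | $1$ |
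| 1 | $R+1$ | $2n$ |
| 2 | $R+S+1$ | $q$ |
| 3 | $R+S+U+1$ | $2n$ |

Since $q+4n\le3(q+n)$, the total is at most
$$(1+2n)(S+U+2)+q(S+1)+(q+4n)R\le(1+2n)N_1+qN_1^s+(q+n)J,$$
and the right-hand side equals (3.8). □

In short, ARC-DFO uses $O(n^2\epsilon^{-3/2})$ function evaluations. For given $L_g$, $L_H$, $f(x_0)-f_{\rm low}$ and algorithmic parameters, the hidden constant involves $n$ only through the constants in (2.1).

## 4 The first-order finite-difference variant

Algorithm ARC-FDH (Algorithm 3.1 of CGT) is obtained from Algorithm 2.1 by the following changes:

- $g(x,t)$ is the exact gradient $\nabla f(x)$;
- $B(x,t)$ is the symmetric part of the matrix with columns $[\nabla f(x+te_j)-\nabla f(x)]/t$;
- the initial interval is any $t_0\in(0,1]$, and the stopping tests use $\epsilon$ instead of $\frac12\epsilon$;
- the test in Step 4 is $t>\kappa_{\rm ts}\|s\|$.

The error bounds (2.1) now apply with $\kappa_{\rm egt}=0$, the second being (3.2) of CGT. We define $\kappa_g$, $N_1^s$ and $N_1$ accordingly.

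**Theorem 4.1** *Let **A.1**, **A.2** and (2.7) hold, and let $\epsilon\in(0,1)$. Then ARC-FDH stops within $N_1$ iterations, at most $N_1^s$ of which are successful. It uses at most $N_1$ function evaluations and at most*
$$nN_1^s+N_1+(n+1)\left\lceil\frac{\log(\kappa_{\rm ts}\kappa_g^2)+\log\epsilon}{\log\gamma_3}\right\rceil_+ \tag{4.1}$$
*gradient evaluations.*

**Proof.** Every trial still satisfies (3.1), retained trials satisfy $t\le\kappa_{\rm ts}r$, and discarded trials satisfy (2.4). Both lemmas and the bounds on $S$ and $U$ therefore hold unchanged. If $R\ge1$, then (3.6) and $t_0\le1$ give $\gamma_3^{R-1}>\kappa_{\rm ts}\kappa_g^2\epsilon$, so $R$ is at most the ceiling in (4.1). The algorithm evaluates $f$ at most $S+U+1$ times and $\nabla f$ at most $1+n(R+S+1)+(R+S+U+1)$ times, and the stated bounds follow. □

The count (4.1) includes the gradients computed at trial points that are not accepted, which the count in Theorem 3.3 of CGT omits. Since (4.1) is at most a constant multiple of $(n+1)\epsilon^{-3/2}$, their formula also follows once $\kappa_{\rm S}^s$ is enlarged.

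## 5 Discussion and conclusions

The general plan of bounding the weight, showing that steps are long and summing the decreases is that of Nesterov and Polyak (2006) and Cartis et al. (2011*a*, 2011*b*). So are (3.2) and the count of unsuccessful iterations. Lemma 3.1 condenses Lemma 4.5 and inequality (4.26) of CGT. The use of (2.3) to bound $\|g\|$ in terms of the step appears in Lemma 3.1 of CGT and, in a form closer to ours, in Lemma 3.1 of Bellavia et al. (2021). The two ways of bounding $\min[1,r]$ are used in (4.27) of CGT, and for a similar purpose by Podorozhny (2026, Appendix F.2).

The simplification comes from bounding the weight first and then stating (3.7) for $\delta$, so that it holds at every trial. This removes the need for Lemmas 4.2 and 4.3 of CGT and for the imported Cauchy-decrease and step-size estimates. It also removes the bounds on $\|g\|$ and $\|B\|$ and the convention that $\epsilon$ is sufficiently small. Their two analyses of the inner loop (Lemmas 4.1 and 4.4) reduce to the last paragraph of the proof of Lemma 3.2. The comparison of the gradients at $x$ and $x+s$, made in their Lemma 4.6 and in Lemma 4.1 of Bellavia et al. (2021), disappears because (3.7) already bounds the model's gradient.

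The shorter argument is also slightly sharper. It gives $R\le J/3$ rather than $R\le J$. This is why (3.8) holds in its original form even though we charge $q+4n$ evaluations per reduction, where CGT charge $q+n$.

We finally show why $g$ must be recomputed when $t$ is reduced. Let $n=1$, and define $f$ by $f(0)=0$, $f'(0)=\frac12\epsilon$ and $f''(x)=\min[4,|x+4|-4]$. This function satisfies A.1 and A.2, admits $\kappa_{\rm egt}=\frac16$, and equals $\frac12\epsilon x+\frac16x^3$ on $[-4,4]$. Take $x_0=0$, $t_0=\sqrt{3\epsilon}$, $\kappa_{\rm ts}=1$, $\sigma_0=10$ and $\eta_1=0.9$, and suppose that the first estimate $g=\epsilon$ is kept as $t$ decreases. While $x_k=0$, we have $B=t$, and the model's minimizer is $s=-r$ with $\epsilon=tr+\sigma r^2$. Then $g^+=\frac12\epsilon+\frac12r^2+\frac16t^2>\frac12\epsilon$, and every retained trial has
$$\rho_k=\frac{3t+(3\sigma+1)r}{3t+4\sigma r}\le\frac34+\frac1\sigma<\eta_1 .$$
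The algorithm would thus neither move nor stop.
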